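# Dimension-Free Hodges–Lehmann Bounds for Regularized Rank Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the worst-case efficiency of rank regression relative to least squares when the dimension is arbitrary and both estimators are regularized by the same convex constraint. In fixed dimension, the Wilcoxon loss has efficiency at least $108/125$. We show that, for Gaussian covariates, this constant persists in every dimension. For any $\theta<108/125$, Wilcoxon regression on $n$ observations is as accurate as least squares on $\theta n$ observations, up to a term of order $n^{-1/2}$, unless least squares interpolates. The bound holds for every noise law of finite variance and is uniform over the dimension, the covariance, the signal and the constraint set. It is a case of a general principle: the high-dimensional worst-case efficiency of a rank loss equals its classical value. The proof rests on a Gaussian smoothing inequality for the distance to a sublevel set of the loss. We also show that the usual reading of the constant, as a ratio of mean squared errors, is valid in the consistent regime and false in the proportional regime.

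## Introduction

The square loss is well suited to Gaussian noise and can be a poor choice otherwise. Rank regression (Jurečková, 1971; Jaeckel, 1972) replaces it by a weighted sum of the sorted residuals, which is convex and has no scale parameter. The main argument for this replacement is a worst-case guarantee. With Wilcoxon weights and a fixed number of covariates, the efficiency relative to least squares can be arbitrarily large, and it is never below $108/125=0.864$ (Hodges and Lehmann, 1956). With normal scores, it is never below one (Chernoff and Savage, 1958).

The figure of 86.4% is regularly cited in support of high-dimensional methods such as the rank Lasso and its smoothed variants (Wang et al., 2020; Cai et al., 2024). Its justification, however, linearizes the estimator around the true parameter, and so concerns an oracle that knows a low-dimensional model. It does not cover the convex regularized estimator, whose error includes shrinkage bias and the cost of not knowing the model. Nor do classical comparisons carry over automatically. Under Laplace noise, least absolute deviations beats least squares in fixed dimension and loses to it when the dimension is a large enough fraction of the sample size (El Karoui et al., 2013).

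This leaves a basic question. In the worst case over the noise law, the dimension and the regularizer, how many more observations does rank regression need than least squares?

We answer it for Gaussian covariates and convex constraints. The worst case is exactly the classical one. The constraint may be an $\ell_1$ ball, an ellipsoid, a nuclear-norm ball, a shape restriction or any other closed convex set, and it need not contain the true parameter.

**Main Contributions.** We first turn a classical efficiency bound into a statement on the growth of the rank loss under Gaussian perturbation (Lemmas 7 and 8). We then show that the distance to a sublevel set of the loss grows with the same constant (Lemma 9). This yields a comparison with least squares that is uniform over all convex constraints (Theorem 10), and in particular Hodges–Lehmann and Chernoff–Savage bounds for regularized regression (Corollary 11). Finally, we prove that the constant is optimal for every admissible score function (Theorem 13), and that the Hodges–Lehmann bound fails as a ratio of mean squared errors in proportional dimension, even for Gaussian noise (Proposition 14).

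## 1 Related Work

Hettmansperger and McKean (2010) give an account of the fixed-dimensional theory. In high dimension, Wang et al. (2020) prove that the rank Lasso attains the rate of the Lasso under weak noise assumptions, and recover the classical efficiency through a second stage with an oracle property. Zou and Yuan (2008) also use an oracle property for composite quantile regression. Cai et al. (2024) study debiased inference with a smoothed Wilcoxon loss, and Tu et al. (2026) consider general scores adapted to the noise. Rate bounds do not compare leading constants, and oracle properties require the support to be recoverable. Our comparison needs no sparsity, signal strength or restricted eigenvalue condition.

Exact risks of M-estimators in proportional dimension were obtained by El Karoui et al. (2013), Donoho and Montanari (2016) and Thrampoulidis et al. (2018). Bean et al. (2013) optimize the loss for a known log-concave noise law. Data-driven losses are studied by Feng et al. (2024) in fixed dimension and by Bellec and Koriyama (2025) for unregularized estimators in proportional dimension. We keep the loss fixed and take the worst case over noise laws and constraints.

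The closest work on the least squares side is Han (2023), who characterizes the risk under a general convex constraint and Gaussian design, provided that the residual does not vanish. The description of this risk by a localized Gaussian width goes back to Chatterjee (2014) in the sequence model. Our treatment of least squares is a one-sided version of these arguments. The new ingredient is Lemma 9, which concerns the rank loss.

## 2 Rank and Gaussian Process Preliminaries

For $y,z\in\mathbb R^k$, we write $\langle y,z\rangle=k^{-1}\sum_i y_iz_i$, $\|y\|^2=\langle y,y\rangle$ and $\operatorname{sd}(y)=\|y-\bar y\mathbf 1\|$. Distances between residual vectors use this normalized norm. The ordinary Euclidean norm on the parameter space is $|\cdot|$. The standard Gaussian distribution function is $\Phi$.

**Assumption 1 (Scores).** The function $J:(0,1)\to\mathbb R$ is locally absolutely continuous, $\int J=0$, $\int J^2=1$, and for some $A\ge1$,
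$$0\le J'(u)\le \frac{A}{u(1-u)}\quad\text{almost everywhere.}$$

This assumption is in force throughout. It covers the Wilcoxon scores $J(u)=\sqrt{12}\,(u-1/2)$ and the normal scores $J=\Phi^{-1}$.

**Definition 2 (Rank Dispersion).** Let $\Psi(u)=\int_u^1J$. For a law $\nu$ of finite variance, with distribution function $F$ and quantile function $Q$, set
$$D(\nu)=\int_0^1JQ=\int_{\mathbb R}\Psi(F(z))\,dz .$$
For $y\in\mathbb R^n$, let $D(y)$ be the dispersion of its empirical law. Thus
$$D(y)=\frac1n\sum_{i=1}^nq_i\,y_{(i)}=\max_{v\in\mathcal P}\langle v,y\rangle,\qquad q_i=n\int_{(i-1)/n}^{i/n}J,$$
where $\mathcal P$ is the convex hull of the permutations of $q$.

Since $q$ is centered and $\|q\|\le1$, the function $D$ on $\mathbb R^n$ is convex, positively homogeneous, 1-Lipschitz and invariant under constant shifts. On laws, it is 1-Lipschitz for the 2-Wasserstein distance $\mathcal W_2$. For Wilcoxon scores, $D(y)$ is a multiple of $\sum_{i,j}|y_i-y_j|$, the loss of the rank Lasso. Averaging $J$ over cells makes the definitions for vectors and laws agree exactly. Laplante et al. (2026) use the same averaging of $\Phi^{-1}$ to compute empirical Wasserstein distances to the Gaussian.

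We next define the classical constant.

**Definition 3 (Classical Worst-Case Efficiency).** For a density $f$ with distribution function $F$, finite variance $\sigma_f^2$ and finite Fisher information $I(f)$, let
$$c(f)=-\int J(F)f'=\int J'(F)f^2 .$$
Set $e_J=\inf_f\sigma_f^2\,c(f)^2$ and $\gamma=\sqrt{e_J}$.

In fixed dimension, $\sigma_f^2c(f)^2$ is the asymptotic efficiency of rank regression relative to least squares. The Cauchy–Schwarz inequality gives $c(f)^2\le I(f)$, so a Gaussian $f$ shows that $e_J\le1$.

**Theorem 4 (Classical Bounds; Hodges and Lehmann, 1956; Chernoff and Savage, 1958).** For Wilcoxon scores, $e_J=108/125$. For normal scores, $e_J=1$.

We also need the Gaussian min–max theorem (Gordon, 1988; Thrampoulidis et al., 2015). The following form results from the usual one by taking monotone limits in the threshold.

**Theorem 5 (Gaussian Min–Max Theorem).** Let $V\subset\mathbb R^k$ be compact and convex, and let $b:V\to\mathbb R$ be continuous and convex. Put
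$$L(y;a)=\max_{v\in V}\{\langle v,y\rangle-b(v)-a\|v\|\},\qquad L(y)=L(y;0).$$
Let $G\in\mathbb R^{k\times p}$, $g\in\mathbb R^k$ and $h\in\mathbb R^p$ have independent standard Gaussian entries. For fixed $\varepsilon\in\mathbb R^k$ and nonempty compact $S\subset\mathbb R^p$, define
$$\Pi(S)=\min_{w\in S}L(\varepsilon-Gw),\qquad \Xi(S)=\min_{w\in S}L\big(\varepsilon+|w|g;\,h^\top w/\sqrt k\big).$$
Then $\mathbb P(\Pi(S)\le z)\le2\,\mathbb P(\Xi(S)\le z)$ for all $z\in\mathbb R$. If $S$ is convex, then also $\mathbb P(\Pi(S)>z)\le2\,\mathbb P(\Xi(S)>z)$.

From now on, $g$ and $h$ denote independent standard Gaussian vectors.

## 3 Rank Regression under Convex Constraints

### 3.1 Model and Estimators

We observe independent pairs $(X_i,Y_i)$ with
$$Y_i=X_i^\top\beta^\star+\varepsilon_i .$$

**Assumption 6 (Design and Noise).** The covariates have law $\mathcal N(0,\Sigma)$ on $\mathbb R^p$, with $\Sigma\succ0$. The noise is independent of the covariates and has law $\mu$ with variance $\sigma^2\in(0,\infty)$.

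The noise need not be symmetric or have a density, and its mean acts as an unknown intercept. Let $K\subset\mathbb R^p$ be nonempty, closed and convex. We compare
$$\widehat\beta_n\in\operatorname*{arg\,min}_{\beta\in K}D\big((Y_i-X_i^\top\beta)_{i\le n}\big),\qquad \widetilde\beta_k\in\operatorname*{arg\,min}_{\beta\in K}\operatorname{sd}\big((Y_i-X_i^\top\beta)_{i\le k}\big).$$
The second estimator is least squares with an intercept on the first $k$ observations. We say that it *interpolates* if its objective vanishes at some $\beta\in K$. When $K$ is an $\ell_1$ ball and the scores are Wilcoxon, these are the constrained forms of the rank Lasso and the Lasso.

Accuracy is measured by
$$\operatorname{err}(\beta)=|\Sigma^{1/2}(\beta-\beta^\star)|,\qquad \operatorname{rel}(\beta)=\frac{\operatorname{err}(\beta)}{\sqrt{\sigma^2+\operatorname{err}(\beta)^2}} .$$
Here $\operatorname{err}^2$ is the excess prediction risk due to the slopes, and $\operatorname{rel}^2$ is its share of the total.

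### 3.2 Gaussian Smoothing Inequalities

For a fixed $\beta$, the residuals are the noise plus independent Gaussian variables of standard deviation $\operatorname{err}(\beta)$. We therefore study how the dispersion grows under such perturbations.

**Lemma 7 (Smoothing of a Law).** Let $\nu$ have variance $s^2<\infty$, and let $\nu_\tau=\nu*\mathcal N(0,\tau^2)$ have density $f_\tau$. Then
$$D(\nu_\tau)-D(\nu)=\int_0^\tau\rho\,c(f_\rho)\,d\rho\ \ge\ \gamma\big(\sqrt{s^2+\tau^2}-s\big).$$

Appendix B.1 proves this by differentiating along the heat flow, as in de Bruijn's identity. For normal scores, the inequality also follows from the subadditivity of $\mathcal W_2^2$ to the Gaussian (Johnson and Samworth, 2005; Laplante et al., 2026). We need a version for finite vectors whose error is proportional to $\tau$.

**Lemma 8 (Smoothing of a Vector).** For $y\in\mathbb R^n$, $s=\operatorname{sd}(y)$ and $\tau>0$,
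$$\mathbb E\,D(y+\tau g)-D(y)\ \ge\ \gamma\big(\sqrt{s^2+\tau^2}-s\big)-\frac{11A\tau}{\sqrt n}.$$

See Appendix B.2 for the proof.

In high dimension, fitting the data moves the residuals by a non-negligible amount. The relevant quantity is then the distance
$$d_t(y)=\min_{z\in C_t}\|y-z\|,\qquad C_t=\{z\in\mathbb R^n:D(z)\le t\},\quad t>0 .$$
Projection onto $C_t$ can merge a positive fraction of the coordinates into ties, a situation that the classical calculation does not cover. The next lemma shows that the constant $\gamma$ is unaffected.

**Lemma 9 (Smoothing of the Distance to a Sublevel Set).** Let $y\in\mathbb R^n$ satisfy $D(y)>t>0$, and let $s=\operatorname{sd}(y)$. For every $\tau>0$,
$$\mathbb E\,d_t(y+\tau g)-d_t(y)\ \ge\ \frac{\gamma\tau^2}{2s}-\frac{\tau^3}{ts}-\frac{12A\tau s}{t\sqrt n}.$$

The proof, in Appendix B.3, writes $y=R+\lambda u$, where $R$ is the projection and $u$ is a subgradient of $D$. It replaces $u$ by the score vector $q$ and applies Lemma 8 to the resulting vector. The replacement inflates the standard deviation by at most $1/\|u\|$. Converting dispersion into distance gains exactly the same factor.

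### 3.3 Efficiency Guarantees

The standard deviation grows by about $\tau^2/(2s)$ under the same perturbation. The factor $\gamma$ in Lemma 9 thus becomes a factor $\gamma^2=e_J$ in the sample size.

**Theorem 10 (Dimension-Free Efficiency).** Suppose Assumptions 1 and 6 hold. Fix $0<\theta<e_J$ and let $N=\lfloor\theta n\rfloor$. There are a constant $B$ and a sequence $\pi_n\to0$, depending only on $(J,\theta,\mu)$, with the following property.

For all $p,\Sigma,\beta^\star,K$ and all $1\le x\le\sqrt n/B$, with probability at least $1-Be^{-x^2/2}-\pi_n$, either least squares on $N$ observations interpolates, or $\widehat\beta_n$ exists and all choices of minimizers satisfy
$$\operatorname{err}(\widehat\beta_n)\le\operatorname{err}(\widetilde\beta_N)+\frac{Bx}{\sqrt n}\big(\sigma+\operatorname{err}(\widetilde\beta_N)\big),\tag{1}$$
$$\sqrt\theta\,\operatorname{rel}(\widehat\beta_n)\le\operatorname{rel}(\widetilde\beta_n)+\frac{Bx}{\sqrt n}.\tag{2}$$

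Appendix B.4 contains the proof. Inequality (1) compares sample sizes at equal accuracy, and (2) compares accuracies at equal sample size. Interpolation is excluded because the loss then no longer distinguishes among exact fits, whose errors may be very different.

**Corollary 11 (Regularized Hodges–Lehmann and Chernoff–Savage Bounds).** Take Wilcoxon scores and $0<\theta<108/125$, or normal scores and $0<\theta<1$. Consider any sequence of problems with a fixed noise law in which least squares on $N=\lfloor\theta n\rfloor$ observations interpolates with vanishing probability. With limits in probability:

1. If $\sqrt n\,\operatorname{err}(\widetilde\beta_N)\to\infty$, then $\operatorname{err}(\widehat\beta_n)\le(1+o_{\mathbb P}(1))\operatorname{err}(\widetilde\beta_N)$.
2. If $\sqrt n\,\operatorname{err}(\widetilde\beta_n)\to\infty$ and $\operatorname{err}(\widetilde\beta_n)\to0$, then $\theta\operatorname{err}(\widehat\beta_n)^2\le(1+o_{\mathbb P}(1))\operatorname{err}(\widetilde\beta_n)^2$.

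This is deduced in Appendix B.5. The second part gives the 86.4% guarantee for the constrained rank Lasso itself, against the Lasso with the same radius.

**Remark 12 (Tuning).** The term $\pi_n$ is the probability of an event involving only the noise. Theorem 10 therefore holds simultaneously for $M$ constraint sets if $Be^{-x^2/2}$ is multiplied by $M$. In particular, it compares the best radii on any finite grid where least squares does not interpolate.

## 4 Sharpness

### 4.1 Optimality of the Constant

The range of $\theta$ in Theorem 10 cannot be extended beyond $e_J$.

**Theorem 13 (Optimal Constant).** Let $\theta>e_J$ and $N=\lfloor\theta n\rfloor$. There are a noise law of finite variance and constants $\kappa,\delta_0>0$ such that the following holds when $K=\mathbb R^p$ and $p/n\to\kappa$. The least squares errors converge in probability to positive constants. With probability tending to one, least squares on $N$ observations does not interpolate, and
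$$\operatorname{err}(\widehat\beta_n)\ge(1+\delta_0)\operatorname{err}(\widetilde\beta_N),\qquad \sqrt\theta\,\operatorname{rel}(\widehat\beta_n)\ge(1+\delta_0)\operatorname{rel}(\widetilde\beta_n).$$

See Appendix B.8. Together, Theorems 10 and 13 identify $e_J$ as the worst-case efficiency over all noise laws, dimensions and convex constraints.

### 4.2 Failure of the Mean Squared Error Ratio

In fixed dimension, efficiency is both a ratio of sample sizes and a ratio of mean squared errors. The two differ in proportional dimension, and the second can fall below $108/125$.

**Proposition 14 (Ratios below the Hodges–Lehmann Constant).** Take Wilcoxon scores, $K=\mathbb R^p$ and $p/n\to\kappa$. For Gaussian noise and $0<\kappa\le1/\sqrt2$,
$$\frac{\operatorname{err}(\widetilde\beta_n)^2}{\operatorname{err}(\widehat\beta_n)^2}\le\frac{3/\pi-\kappa}{1-\kappa}+o_{\mathbb P}(1).$$
This bound is below $0.85$ at $\kappa=0.7$. For noise uniform on $\{-\sigma,\sigma\}$ and $\kappa=1/2$, the ratio is at most $-\log(2\sqrt{\pi/6}-1)+o_{\mathbb P}(1)$, and this constant is below $0.805$.

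The computation is in Appendix B.9. It shows that consistency is needed in the second part of Corollary 11.

## Conclusion and Perspectives

Under Gaussian design, neither dimension nor a convex constraint lowers the worst-case efficiency of a rank loss, provided that efficiency is measured in observations. Asymptotically, the Wilcoxon loss costs at most a factor $125/108$ in sample size, and the normal-scores loss costs nothing.

The result assumes Gaussian covariates and noise independent of them. It concerns regularization in constrained form and does not match the penalty parameters of the Lagrangian forms. Its remainder is of parametric order, so it complements the fixed-dimensional theory without containing it.

Lemmas 7–9 do not involve the design. A universality theorem for rank losses could therefore extend the comparison to other covariate distributions. Nonconvex constraints appear harder, because only one half of Theorem 5 applies to them.

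## Appendix A. Additional Results

**Lemma 15 (Sublevel Sets and Auxiliary Losses).** Let $\psi=2\Psi(1/2)>0$ and $y\in\mathbb R^n$, with $n\ge2$.

1. If $0<t\le t'$, then $0\le d_t(y)-d_{t'}(y)\le(t'-t)\operatorname{sd}(y)/t'$.
2. For $M>0$, with absolute values and positive parts taken coordinatewise,
$$d_t(y)\ge\operatorname{sd}(y)-2\|(|y|-M)_+\|-2\sqrt{Mt/\psi}.$$
3. The functions $\operatorname{sd}$, $d_t$ and $D$ have the form required in Theorem 5, with the following properties.
   - For $L=\operatorname{sd}$, we have $L(y;a)=(\operatorname{sd}(y)-a)_+$.
   - For $L=d_t$, we have $L(y;a)\le(d_t(y)-a)_+$, with equality if $d_t(y)>0$.
   - For $L=D$, we have $L(y;a)\ge D(y)-a_+$, and $L(y;a)\le D(y-z)$ whenever $\|z\|\le a$.

This is proved in Appendix B.6. The next lemma, proved in Appendix B.7, supplies the lower bounds of Section 4.

**Lemma 16 (Lower Bound without Constraint).** Suppose Assumption 6 holds, $K=\mathbb R^p$ and $p/n\to\kappa\in(0,1)$. Let $\mu_r=\mu*\mathcal N(0,r^2)$ have quantile function $Q_r$, and put $\Lambda(r)=D(\mu_r)-\sqrt\kappa\,r$. Let $r,r_0>0$, and let $H:\mathbb R\to\mathbb R$ satisfy
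$$\int_0^1H(Q_r)^2\le1,\qquad \sqrt\kappa\,r\operatorname{Lip}(H)\le1,\qquad D(\mu_r)-\sqrt\kappa\,r\int_0^1J\,H(Q_r)<\min_{0\le\rho\le r_0}\Lambda(\rho).$$
Then, with probability tending to one, every minimizer satisfies $\operatorname{err}(\widehat\beta_n)>r_0$.

## Appendix B. Proofs

### B.1 Proof of Lemma 7

The distribution function $F_\rho$ of $\nu_\rho$ satisfies $\partial_\rho F_\rho=\rho f_\rho'$, so
$$\partial_\rho\Psi(F_\rho)=-\rho J(F_\rho)f_\rho' .$$
Moreover, $\int|J(F_\rho)f_\rho'|\le\sqrt{I(f_\rho)}\le1/\rho$. Fubini's theorem gives
$$D(\nu_\tau)-D(\nu_{\tau_0})=\int_{\tau_0}^\tau\rho\,c(f_\rho)\,d\rho$$
for $0<\tau_0<\tau$. Letting $\tau_0\to0$ and using $\mathcal W_2$-continuity proves the identity. By Definition 3, $c(f_\rho)\ge\gamma/\sqrt{s^2+\rho^2}$, and integration gives the inequality. ∎

### B.2 Proof of Lemma 8

Let $\nu$ be the empirical law of $y$. By Lemma 7, it suffices to bound $D(\nu_\tau)-\mathbb E D(y+\tau g)$.

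Sort $y$ increasingly and fix $z\in\mathbb R$. Put
$$I_i=\mathbb 1\{y_i+\tau g_i\le z\},\qquad p_i=\mathbb EI_i,\qquad S=\sum_iI_i,\qquad \bar S=\mathbb ES .$$
The distribution function of $\nu_\tau$ at $z$ is $\bar S/n$. Since $p_i$ is nonincreasing in $i$, we have $\bar S\ge ip_i$ and $n-\bar S\ge(n-i+1)(1-p_i)$.

By Assumption 1, $\Psi(u)+A[u\log u+(1-u)\log(1-u)]$ is convex on $[0,1]$. Jensen's inequality gives
$$\Psi(\bar S/n)-\mathbb E\Psi(S/n)\le\frac An\Big(\mathbb E\Big[S\log\frac S{\bar S}\Big]+\mathbb E\Big[(n-S)\log\frac{n-S}{n-\bar S}\Big]\Big).$$
Using Jensen's inequality again and $\log(1+v)\le\sqrt v$,
$$\mathbb E\Big[S\log\frac S{\bar S}\Big]=\sum_ip_i\,\mathbb E\Big[\log\frac S{\bar S}\,\Big|\,I_i=1\Big]\le\sum_ip_i\log\Big(1+\frac{1-p_i}{\bar S}\Big)\le\sum_i\sqrt{\frac{p_i(1-p_i)}i}.$$
The second expectation obeys the same bound with $n-i+1$ in the denominator.

Since $\Phi(v)(1-\Phi(v))\le e^{-v^2/2}/2$, we have $\int\sqrt{p_i(1-p_i)}\,dz\le\sqrt{2\pi}\,\tau$. Integrating over $z$ and using $\sum_ii^{-1/2}\le2\sqrt n$ yields
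$$D(\nu_\tau)-\mathbb ED(y+\tau g)\le\frac{4\sqrt{2\pi}A\tau}{\sqrt n}\le\frac{11A\tau}{\sqrt n}.\qquad∎$$

### B.3 Proof of Lemma 9

By shift invariance, assume that $y$ is centered. Let $R$ be its projection onto $C_t$. Since $t>0$, Slater's condition holds, and
$$y=R+\lambda u,\qquad \lambda>0,\qquad u\in\mathcal P,\qquad \langle u,R\rangle=D(R)=t .$$
Put $m=\|u\|\le1$ and $d=d_t(y)=\lambda m$. Then
$$s^2=\|R\|^2+2\lambda t+\lambda^2m^2,\qquad t\le m\|R\|\le ms.\tag{3}$$

**Separating the ties.** Relabel the coordinates so that $R$ is nondecreasing. Then $\langle q,R\rangle=t$. The vector $u$ is a convex combination of permutations $q'$ of $q$ that maximize $\langle q',R\rangle$. Each such $q'$ satisfies $q'_i\le q'_j$ whenever $R_i<R_j$, so sorting it within the level sets of $R$ gives $q$. Consequently,
$$u=\sum_\pi a_\pi\,\pi q,$$
where $(a_\pi)$ is a probability vector on permutations satisfying $\pi R=R$.

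Define $y^\circ=R+(\lambda+\tau)q$. By (3),
$$\|R+\lambda q\|^2\le\|R\|^2+2\lambda t+\lambda^2\le s^2/m^2,$$
so $\operatorname{sd}(y^\circ)\le s/m+\tau$. Lemma 8 and the bound $\sqrt{z^2+\tau^2}-z\ge\tau^2/(2z+\tau)$ give
$$\Delta:=\mathbb ED(y^\circ+\tau g)-D(y^\circ)\ge\frac{\gamma m\tau^2}{2s+3m\tau}-\frac{11A\tau}{\sqrt n}\ge\frac{\gamma m\tau^2}{2s}-\frac{3\tau^3}{4s^2}-\frac{11A\tau}{\sqrt n}.\tag{4}$$

**Constructing a dual vector.** For each $\pi$, let $v^\pi$ be a permutation of $q$ maximizing $\langle\,\cdot\,,\pi y^\circ+\tau g\rangle$, and put $\xi^\pi=v^\pi-\pi q$. Since $\|v^\pi\|=\|\pi q\|$, we have $\langle\xi^\pi,\pi q\rangle=-\|\xi^\pi\|^2/2$. Since $y^\circ$ is nondecreasing, $D(\pi y^\circ)=\langle\pi q,\pi y^\circ\rangle$. Hence
$$D(\pi y^\circ+\tau g)-D(\pi y^\circ)=\langle\xi^\pi,R\rangle+\tau\langle v^\pi,g\rangle-\frac{\lambda+\tau}2\|\xi^\pi\|^2 .$$
The left side has expectation $\Delta$. Let $v=\sum_\pi a_\pi v^\pi\in\mathcal P$ and $\xi=v-u$. By convexity of the squared norm,
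$$U:=\langle\xi,R\rangle+\tau\langle v,g\rangle-\frac{\lambda+\tau}2\|\xi\|^2\quad\text{satisfies}\quad\mathbb EU\ge\Delta.\tag{5}$$

**Returning to the distance.** Let $d'=d_t(y+\tau g)$. Every $z\in C_t$ has $\langle v,z\rangle\le t$, so
$$\|v\|d'\ge\langle v,y+\tau g\rangle-t=\langle\xi,R\rangle+\tau\langle v,g\rangle+\lambda\langle v,u\rangle .$$
Also,
$$\langle v,u\rangle=\tfrac12\big(\|v\|^2+m^2-\|\xi\|^2\big)\ge\|v\|m-\tfrac12\|\xi\|^2 .$$
Therefore $\|v\|(d'-d)\ge U+\tau\|\xi\|^2/2$. Since $\big|\|v\|-m\big|\le\|\xi\|$,
$$m(d'-d)\ge U+\frac\tau2\|\xi\|^2-\|\xi\|\,|d'-d|\ge U-\frac{(d'-d)^2}{2\tau}.\tag{6}$$

Let $\delta=\mathbb Ed'-d$, which is nonnegative by convexity of $d_t$. If $\delta\ge\tau^2/(2s)$, the lemma holds because $\gamma\le1$. Otherwise, the Gaussian Poincaré inequality gives
$$\mathbb E(d'-d)^2\le\frac{\tau^4}{4s^2}+\frac{\tau^2}n .$$
Combining (4), (5) and (6),
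$$m\delta\ge\frac{\gamma m\tau^2}{2s}-\frac{\tau^3}{s^2}-\frac{12A\tau}{\sqrt n}.$$
Divide by $m$ and use $m\ge t/s$ from (3). ∎

### B.4 Proof of Theorem 10

**Notation.** By shift invariance, assume that $\mathbb E\varepsilon_1=0$. Let $w=\Sigma^{1/2}(\beta-\beta^\star)$ range over the closed convex set $T=\Sigma^{1/2}(K-\beta^\star)$. The residual vector is $\varepsilon-Gw$, with $G$ standard Gaussian and independent of $\varepsilon$. The error is $|w|$.

Let $r_{\min}=\min_{w\in T}|w|$ and $s(r)=\sqrt{\sigma^2+r^2}$. For $r\ge r_{\min}$, define
$$T_r=\{w\in T:|w|\le r\},\qquad W_h(r)=\max_{w\in T_r}h^\top w,\qquad W=\mathbb EW_h,\qquad \omega=W/\sqrt n .$$
The functions $W_h$ and $W$ are continuous, concave and nondecreasing, and $W\ge0$. Set
$$\alpha=\sqrt\theta,\qquad \eta=(\gamma-\alpha)/4,\qquad \iota=\eta/10,\qquad \zeta=x/\sqrt n .$$

Choose $M_0$ such that $\mathbb E(|\varepsilon_1|-M_0\sigma)_+^2<\iota^2\sigma^2$ and $\mathbb E(|g_1|-M_0)_+^2<\iota^2$. Let $\sigma_k$ be the empirical standard deviation of the first $k$ noise variables. By the law of large numbers, the event
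$$|\sigma_n-\sigma|\le\iota\sigma,\qquad|\sigma_N-\sigma|\le\iota\sigma,\qquad\frac1n\sum_{i\le n}(|\varepsilon_i|-M_0\sigma)_+^2\le\iota^2\sigma^2\tag{7}$$
fails with probability $\pi_n\to0$. We condition on a noise vector satisfying (7).

Below, *typically* means with probability $1-O(e^{-x^2/2})$. Implicit constants depend only on $(J,\theta,\mu)$. We choose a constant $B_0$ large compared with them, and then require $B_0\zeta$ to be small. The condition $x\le\sqrt n/B$ ensures this. It also makes $n$ large, since $x\ge1$.

For $k\in\{N,n\}$, we have
$$\operatorname{sd}(\varepsilon+rg)^2=\sigma_k^2+2r\langle\varepsilon-\bar\varepsilon\mathbf 1,g\rangle+r^2\operatorname{sd}(g)^2\quad\text{in }\mathbb R^k .$$
Typically, the inner product is $O(\sigma_k\zeta)$ and $\operatorname{sd}(g)^2=1+O(\zeta)$. On this event,
$$\operatorname{sd}(\varepsilon+rg)=\sqrt{\sigma_k^2+r^2}+O(r\zeta)\quad\text{for all }r\ge0.\tag{8}$$

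Let $\varphi_t(r)=\mathbb E\,d_t(\varepsilon+rg)$ in $\mathbb R^n$. This function is even and convex in $r$, hence nondecreasing for $r\ge0$. For fixed $r$ and $t$, Gaussian concentration shows that typically
$$|W_h(r)-W(r)|\le rx,\qquad|d_t(\varepsilon+rg)-\varphi_t(r)|\le r\zeta.\tag{9}$$
Every application of Theorem 5 below uses Lemma 15(3).

**Step 1: a reference radius.** Suppose first that $\omega(r)\ge(\alpha+\eta)s(r)$ for some $r$. Then $W(r)/\sqrt N\ge(1+\eta)s(r)$. Take $L=\operatorname{sd}$ and $k=N$, and evaluate the auxiliary objective at a maximizer of $h^\top w$ over $T_r$. By (7)–(9), typically
$$\Xi(T_r)\le\big((\iota-\eta)s(r)+O(r\zeta)\big)_+=0 .$$
Theorem 5 shows that least squares typically interpolates, which proves the theorem in this case.

We may thus assume that $\omega<(\alpha+\eta)s$ everywhere. The continuous function $(\alpha+2\eta)s-\omega$ is then coercive and has a minimizer $r_*$. With $s_*=s(r_*)$,
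$$\omega(r)-\omega(r_*)\le(\alpha+2\eta)\big(s(r)-s_*\big)\quad\text{for all }r\ge r_{\min}.\tag{10}$$

**Step 2: lower bounds for least squares.** Let $k\in\{N,n\}$, $r_0\ge0$ and $r_-=r_0-B_0\zeta s(r_0)$. Suppose that either $r_-<r_{\min}$ or
$$\frac{W(r_0)-W(r_-)}{\sqrt k}\ge(1+2\eta)\big(s(r_0)-s(r_-)\big).\tag{11}$$
We claim that typically either least squares on $k$ observations interpolates, or all its solutions have error greater than $r_-$.

This is immediate if $r_-<r_{\min}$. Otherwise, define
$$a(r)=\operatorname{sd}(\varepsilon+rg)-\frac{W_h(r)}{\sqrt k},\qquad \bar a(r)=\sqrt{\sigma_k^2+r^2}-\frac{W(r)}{\sqrt k}.$$
By (7), increments of $\sqrt{\sigma_k^2+r^2}$ are at most $(1-\iota)^{-1}\le1+\eta$ times those of $s(r)$. Thus (11) gives
$$\bar a(r_-)-\bar a(r_0)\ge\eta\big(s(r_0)-s(r_-)\big)\ge\eta B_0r_0\zeta/2 .$$

Let $z$ be the midpoint of $\bar a(r_-)$ and $\bar a(r_0)$. For $B_0$ large, (8) and (9) typically give $a(r_0)<z<a(r_-)$. Since $a$ is convex, $a>z$ on $[r_{\min},r_-]$, and hence $\Xi(T_{r_-})>z$. Evaluating at a maximizer of $h^\top w$ over $T_{r_0}$ also gives
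$$\Xi(T_{r_0})\le\big(\bar a(r_0)+O(r_0\zeta)\big)_+\le z_+ .$$
By Theorem 5, typically $\Pi(T_{r_0})\le z_+$ and $\Pi(T_{r_-})>z$. If $z\le0$, least squares interpolates. If $z>0$, no solution lies in $T_{r_-}$. This proves the claim.

We apply it twice.

- For $k=N$ and $r_0=r_*$, condition (11) follows from (10), because $N\le\alpha^2n$ and $\alpha\le1$.
- For $k=n$, take $r_0=r^\dagger$, where $r^\dagger\le r_*$ solves $r^\dagger/s(r^\dagger)=\alpha r_*/s_*$. Suppose that $r_-\ge r_{\min}$, so that $r_*>r_{\min}$. By (10), the left derivative of $\omega$ at $r_*$ is at least $(\alpha+2\eta)r_*/s_*\ge(1+2\eta)s'(r^\dagger)$. Concavity of $\omega$ and convexity of $s$ then give (11).

Interpolation of $n$ observations implies interpolation of the first $N$. So typically either least squares on $N$ observations interpolates, or
$$\operatorname{err}(\widetilde\beta_N)\ge r_*-B_0\zeta s_*,\qquad\operatorname{err}(\widetilde\beta_n)\ge r^\dagger-B_0\zeta s(r^\dagger).\tag{12}$$

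**Step 3: an upper bound for rank regression.** Put $r_+=r_*+B_0\zeta s_*$ and $\tau^2=r_+^2-r_*^2$. For $B_0\zeta\le1$,
$$\tau\le r_+\le2s_*,\qquad B_0r_+\zeta s_*\le\tau^2\le4B_0\zeta s_*^2.\tag{13}$$

We first choose a level $t$. Let $y=\varepsilon+r_*g$. Apply (8) with a large fixed value of $x$. For $n$ large, this gives
$$\mathbb P\big(|\operatorname{sd}(y)-s_*|\le2\iota s_*\big)\ge1-\iota,\qquad\mathbb E\operatorname{sd}(y)\ge(1-2\iota)s_* .$$
By (7) and the choice of $M_0$, $\mathbb E\|(|y|-2M_0s_*)_+\|\le2\iota s_*$. Lemma 15(2) therefore gives
$$\varphi_{t_0}(r_*)\ge(1-8\iota)s_*,\qquad t_0=\frac{\iota^2\psi s_*}{2M_0}.$$
On the other hand, $0\le\omega(r_*)\le(1-3\eta)s_*$. The map $t\mapsto\varphi_t(r_*)$ is continuous by Lemma 15(1), and tends to zero by dominated convergence. For $\zeta$ small, there is thus $t\ge t_0$ with
$$\varphi_t(r_*)=\omega(r_*)+r_+\zeta/\iota.\tag{14}$$

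Since $\operatorname{Var}d_t(y)\le r_*^2/n$, Chebyshev's inequality gives $\mathbb P(D(y)\le t)\le\iota^2$. The vector $\varepsilon+r_+g$ has the law of $y+\tau g'$, where $g'$ is an independent copy of $g$. Given $y$, the expected increment of $d_t$ is always nonnegative. With probability at least $1-2\iota$, Lemma 9 applies to $y$ and $|\operatorname{sd}(y)-s_*|\le2\iota s_*$. Consequently,
$$\varphi_t(r_+)-\varphi_t(r_*)\ge(1-4\iota)\frac{\gamma\tau^2}{2s_*}-O\Big(\frac{\tau^3}{s_*^2}+r_+\zeta\Big).$$
By (10), $\omega(r_+)-\omega(r_*)\le(\gamma-2\eta)\tau^2/(2s_*)$. By (13), $\tau/s_*$ is as small as we wish. Together with (14), these bounds give
$$\varphi_t(r_+)-\omega(r_+)\ge\frac{\eta\tau^2}{2s_*}-O(r_+\zeta)\ge\Big(\frac{\eta B_0}2-O(1)\Big)r_+\zeta.\tag{15}$$

We next find a point of small dispersion in $T_{r_*}$. Take $L=d_t$ and let $w_h$ maximize $h^\top w$ over $T_{r_*}$. Apply (9) conditionally on $h$, and use $\varphi_t(|w_h|)\le\varphi_t(r_*)$ and (14). Typically,
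$$\Xi(T_{r_*})\le(2+1/\iota)r_+\zeta .$$
By Theorem 5 and the Lipschitz property of $D$, there is typically $w_0\in T_{r_*}$ with
$$D(\varepsilon-Gw_0)\le t':=t+(2+1/\iota)r_+\zeta.\tag{16}$$

Finally, we exclude the set $S=\{w\in T:|w|=r_+\}$. Since $t'\ge t_0$ and $\mathbb E\operatorname{sd}(\varepsilon+r_+g)=O(s_*)$, Lemma 15(1) gives $\varphi_{t'}(r_+)\ge\varphi_t(r_+)-O(r_+\zeta)$. For $B_0$ large, (15) implies
$$\varphi_{t'}(r_+)\ge\omega(r_+)+3r_+\zeta .$$
By (9), typically $d_{t'}(\varepsilon+r_+g)$ is positive and exceeds $W_h(r_+)/\sqrt n$. If $S$ is nonempty, then $\Xi(S)>0$ for $L=d_{t'}$. Theorem 5 shows that typically $D(\varepsilon-Gw)>t'$ for all $w\in S$.

The convex set $\{w\in T:D(\varepsilon-Gw)\le t'\}$ therefore contains $w_0$ and misses $S$. It must lie in the open ball of radius $r_+$. Hence minimizers exist, and all of them satisfy
$$\operatorname{err}(\widehat\beta_n)\le r_*+B_0\zeta s_*.\tag{17}$$

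**Step 4: conclusion.** Suppose that (12) and (17) hold, with $B_0\zeta\le1/2$. From $s_*\le\sigma+r_*$ and (12), we get $s_*\le2(\sigma+\operatorname{err}(\widetilde\beta_N))$. Thus (1) holds with constant $4B_0$. Since $r\mapsto r/s(r)$ is increasing, we also have
$$\operatorname{rel}(\widehat\beta_n)\le\frac{r_*}{s_*}+B_0\zeta,\qquad\operatorname{rel}(\widetilde\beta_n)\ge\frac{r^\dagger}{s(r^\dagger)}-B_0\zeta=\frac{\alpha r_*}{s_*}-B_0\zeta .$$
This proves (2). ∎

### B.5 Proof of Corollary 11

By Theorem 4, Theorem 10 applies. The remainder in (1) is $O_{\mathbb P}(n^{-1/2})(\sigma+\operatorname{err}(\widetilde\beta_N))$, which gives the first claim.

In the second case, (2) shows that $\operatorname{rel}(\widehat\beta_n)\to0$. Hence $\operatorname{rel}=(1+o_{\mathbb P}(1))\operatorname{err}/\sigma$ for both estimators. The remainder in (2) is $o_{\mathbb P}(\operatorname{rel}(\widetilde\beta_n))$, and the claim follows. ∎

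### B.6 Proof of Lemma 15

The function $\Psi$ is concave, vanishes at $0$ and $1$, and is not identically zero. Thus $\psi>0$ and $\Psi(u)\ge\psi\min(u,1-u)$. Definition 2 then gives
$$D(v)\ge\frac\psi n\sum_i|v_i-\operatorname{med}(v)|.\tag{18}$$

For the first claim, center $y$ and let $R$ be its projection onto $C_{t'}$. Since $0\in C_{t'}$, we have $\|R\|\le\operatorname{sd}(y)$. The point $(t/t')R$ belongs to $C_t$, and the triangle inequality concludes.

For the second claim, clip the coordinates of $y$ to $[-M,M]$ and center the result, obtaining $z$ with $\max_i|z_i|\le2M$. By (18), $\langle z,v\rangle\le2Mt/\psi$ for $v\in C_t$. Hence $d_t(z)^2\ge\|z\|^2-4Mt/\psi$, and
$$d_t(z)\ge\operatorname{sd}(z)-2\sqrt{Mt/\psi}.$$
Both $d_t$ and $\operatorname{sd}$ are 1-Lipschitz and shift invariant, and clipping moves $y$ by $\|(|y|-M)_+\|$.

For the third claim, first take $V$ to be the unit ball of $\mathbf 1^\perp$. The choice $b=0$ gives $\operatorname{sd}$. Taking for $b$ the support function of $C_t\cap\mathbf 1^\perp$, which is compact by (18), gives $d_t$. In both cases, homogeneity yields $L(y;a)=(\ell(y)-a)_+$, where $\ell(y)$ is the maximum of $\langle v,y\rangle-b(v)$ over the unit sphere of $\mathbf 1^\perp$. The stated formulas follow from $L(y)=\ell(y)_+$ and, when $b=0$, from $\ell=\operatorname{sd}$.

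For $D$, take $V=\mathcal P$ and $b=0$. The lower bound uses $\|v\|\le1$, and the upper bound uses $\langle v,z\rangle\le a\|v\|$. ∎

### B.7 Proof of Lemma 16

Use the notation $T_r$ of Appendix B.4, and apply Theorem 5 conditionally on the noise, with $L=D$.

For each $\rho$, the empirical law of $\varepsilon+\rho g$ converges to $\mu_\rho$ in $\mathcal W_2$. Since $\rho\mapsto D(\varepsilon+\rho g)$ is $\|g\|$-Lipschitz, it converges to $D(\mu_\rho)$ uniformly on $[0,r_0]$, in probability. Also $|h|/\sqrt n\to\sqrt\kappa$. Lemma 15(3) gives
$$\Xi(T_{r_0})\ge\min_{\rho\le r_0}\Lambda(\rho)-o_{\mathbb P}(1).$$

For the upper bound, fix $0<a<\sqrt\kappa\,r$ and take $w=rh/|h|$. Put $y=\varepsilon+rg$ and $z=aH(y)$, with $H$ applied coordinatewise. With probability tending to one, $\|z\|\le h^\top w/\sqrt n$. The map $v\mapsto v-aH(v)$ is nondecreasing and Lipschitz, so
$$\Xi(T_r)\le D(y-z)=D(\mu_r)-a\int_0^1J\,H(Q_r)+o_{\mathbb P}(1).$$

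For $a$ close to $\sqrt\kappa\,r$, a fixed threshold strictly separates these two bounds. Theorem 5 then gives $\Pi(T_r)<\Pi(T_{r_0})$ with probability tending to one. On this event, no minimizer lies in $T_{r_0}$. ∎

### B.8 Proof of Theorem 13

Choose a noise density $f$ as in Definition 3 with $\sigma^2c^2<\theta$, where $c=c(f)>0$. Let $f_\rho$ and $F_\rho$ be the density and distribution function of $\mu_\rho$.

We first show that $c(f_\rho)\to c$ as $\rho\to0$. Write $c(f_\rho)=-\int a_\rho b_\rho$, with
$$a_\rho=J(F_\rho)\sqrt{f_\rho},\qquad b_\rho=f_\rho'/\sqrt{f_\rho}.$$
Almost everywhere on $\{f>0\}$, these functions converge to $J(F)\sqrt f$ and $f'/\sqrt f$. The functions $a_\rho$ and their limit, extended by zero, all have $L^2$ norm one. Hence $a_\rho$ converges strongly in $L^2(\mathbb R)$. Since $\int b_\rho^2\le I(f)$, the functions $b_\rho$ are bounded in $L^2$ and converge weakly on $\{f>0\}$. This proves the convergence.

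Lemma 7 now gives, as $\kappa\to0$ and uniformly for $v\in[0,1]$,
$$\Lambda(v\sqrt\kappa/c)=D(\mu)+\frac\kappa c\Big(\frac{v^2}2-v+o(1)\Big).$$
Fix $\delta\in(0,1)$, and put $r=\sqrt\kappa/c$ and $r_0=(1-\delta)r$. Bounded Lipschitz functions are dense in $L^2(\mu)$. So there is such a function $H$ with
$$\mathbb EH(\varepsilon_1)^2<1,\qquad\mathbb E\big[H(\varepsilon_1)J(F(\varepsilon_1))\big]>1-\delta^2/4 .$$
Since $Q_r\to Q_0$ in $L^2$, the first two conditions of Lemma 16 hold for small $\kappa$. So does the third, because
$$D(\mu_r)-\sqrt\kappa\,r\int_0^1J\,H(Q_r)\le D(\mu)+\frac\kappa c\Big(-\frac12+\frac{\delta^2}4+o(1)\Big),$$
$$\min_{\rho\le r_0}\Lambda(\rho)=D(\mu)+\frac\kappa c\Big(-\frac12+\frac{\delta^2}2+o(1)\Big).$$
For small fixed $\kappa$, it follows that $\operatorname{err}(\widehat\beta_n)^2\ge(1-\delta)^2\kappa/c^2$ with probability tending to one.

Under Gaussian design, the squared error of unconstrained least squares on $k$ observations converges in probability to $\sigma^2\kappa'/(1-\kappa')$ when $p/k\to\kappa'\in(0,1)$ (see, e.g., El Karoui et al., 2013; Han, 2023). For $\kappa<\min(1,\theta)$, we thus have
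$$\operatorname{err}(\widetilde\beta_N)^2\to\frac{\sigma^2\kappa}{\theta-\kappa},\qquad\operatorname{rel}(\widetilde\beta_n)^2\to\kappa .$$
Interpolation has probability zero once $p+1<N$, since the noise has a density. Up to $o_{\mathbb P}(1)$ terms,
$$\frac{\operatorname{err}(\widehat\beta_n)^2}{\operatorname{err}(\widetilde\beta_N)^2}\ge\frac{(1-\delta)^2(\theta-\kappa)}{\sigma^2c^2},\qquad\frac{\theta\operatorname{rel}(\widehat\beta_n)^2}{\operatorname{rel}(\widetilde\beta_n)^2}\ge\frac{(1-\delta)^2\theta}{\sigma^2c^2+\kappa}.$$
Both bounds exceed one if $\delta$, and then $\kappa$, are small enough. ∎

### B.9 Proof of Proposition 14

In each case below, $\Lambda$ has a unique minimizer $r>0$. Take $H=\sqrt{12}\,(F_r-1/2)$, where $F_r$ and $f_r$ are the distribution function and density of $\mu_r$. Then $H(Q_r)=J$. If
$$\sqrt{12\kappa}\;r\max f_r\le1,\tag{19}$$
Lemma 16 applies to every $r_0<r$, and so $\operatorname{err}(\widehat\beta_n)\ge r-o_{\mathbb P}(1)$. We compare this with $\operatorname{err}(\widetilde\beta_n)^2\to\sigma^2\kappa/(1-\kappa)$.

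For Gaussian noise,
$$\Lambda(\rho)=\sqrt{3/\pi}\,\sqrt{\sigma^2+\rho^2}-\sqrt\kappa\,\rho .$$
Its minimizer satisfies $r^2=\sigma^2\kappa/(3/\pi-\kappa)$. The left side of (19) equals $\sqrt2\,\kappa\le1$, which proves the first claim.

For noise uniform on $\{-\sigma,\sigma\}$, Lemma 7 and $c(f_\rho)=\sqrt{12}\int f_\rho^2$ give
$$\Lambda'(\rho)=\sqrt{\frac3\pi}\;\frac{1+e^{-\sigma^2/\rho^2}}2-\sqrt\kappa .$$
This function is strictly increasing. At $\kappa=1/2$, its zero satisfies $\sigma^2/r^2=-\log(2\sqrt{\pi/6}-1)$. Since $\max f_r\le1/(r\sqrt{2\pi})$, the left side of (19) is at most $\sqrt{3/\pi}<1$. The squared error of least squares tends to $\sigma^2$, which proves the second claim. ∎
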